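\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{s_{\min}}

\title{Label Assignment from Aggregated Labels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression from aggregated labels asks for a linear model when each response is known only to come from a certain group of samples. Shen, Yu, Sanghavi and Dhillon bounded the error of two estimators for this task: least squares on the group sums, and a refit after each response is assigned to its best-fitting sample. We give a short proof of their theorem that never counts incorrect assignments. It rests on two facts: assignment cannot increase a residual, and the assigned features cannot concentrate near a hyperplane through the origin. The proof covers any number of outputs, with constants independent of the group size. It also gives a smaller error bound, removes the logarithmic factors from the sample size, and identifies the correct failure probability.
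\end{abstract}

\section{Introduction}

Learning from aggregated labels means training a predictor for individual samples when only groups of samples are annotated. The EAGLE algorithm of Shen, Yu, Sanghavi and Dhillon~\cite{SYSD} does this for extreme multi-label classification by handing each label of a group to one of its members. Their main theorem~\cite[Theorem~1]{SYSD} measures the effect of such an assignment in a Gaussian regression model.

Their proof, the only one we know of, treats the assignment as a perturbation of the true correspondence. It expands the normal equations into four terms, controls two of them through spectral bounds over all subsets of samples, and estimates the number of incorrect assignments. The last two steps import Lemmas~5 and~6 of~\cite{SS}, and are carried out for a single output.

In this paper we compare the refit with the \emph{first estimator} instead of the ground truth. The guiding observation is that \emph{an assigned sample fits its response at least as well as the true sample does, whether or not the assignment is correct}. Our contributions are the following.
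\begin{itemize}
\item We replace the perturbation analysis by one deterministic inequality and one lemma about a single group (\textbf{Section~\ref{sec:analysis}}). No lemma of~\cite{SYSD} or~\cite{SS} is used. The only outside tools are three textbook facts (\textbf{Section~\ref{sec:setup}}).
\item We obtain stronger error bounds from fewer samples. The probability $1-n^{-c}$ printed in~\cite{SYSD} is unattainable for some parameters, and our theorem yields it wherever it is attainable (\textbf{Appendix~\ref{app:clar}}).
\item Separately, the same comparison with the true samples settles the embedding bound of~\cite{SYSD}. That bound needs an additional hypothesis, under which a sharper one holds (\textbf{Section~\ref{sec:ext}}).
\end{itemize}

\section{Related Work}

\paragraph{Aggregated and shuffled labels.}
The model and both estimators come from~\cite{SYSD}. So does the device of taking one sample from each group to obtain independence. Regression with a fully unknown permutation is studied by Hsu et al.~\cite{HSS}. For permutations within blocks, Abbasi et al.~\cite{ATA} also start from the block sums. Recently, Chen et al.~\cite{CGKK} proved learning guarantees for general hidden correspondences, using a method that does not estimate the matching. Our concern is the particular assign-and-refit estimator of~\cite{SYSD}, which may use one sample many times and discard others.

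\paragraph{Small-ball estimates.}
We bound a smallest singular value by showing that a fixed fraction of the rows have a large projection in every direction. This is the small-ball method of Koltchinskii and Mendelson~\cite{KM}. What we add is the small-ball estimate for a row chosen by the assignment rule.

\paragraph{Others.}
Comparing a minimizer with a feasible competitor is the usual ``basic inequality'' of least squares theory. We pass from a fixed predictor to a data-dependent one by bounding a conditional density, which is the idea behind max-information in Dwork et al.~\cite{DFH}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We first recall the model, then explain why we avoid counting mismatches, and finally list our tools. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\smin$ is the smallest singular value, and $M^+=(M^\top M)^{-1}M^\top$.

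\paragraph{Model and estimators.}
There are $n=mg$ samples in groups $\Ncal_1,\dots,\Ncal_m$ of size $g$. Fix $B^\star\in\R^{d\times l}$ with $\|B^\star\|=1$. Sample $i\in\Ncal_j$ has feature and response
\[
x_i=\sigma_1\bar u_j+\sigma_2u_i\in\R^d,\qquad z_i=B^{\star\top}x_i+\sigma_ew_i\in\R^l,
\]
where all $\bar u_j,u_i,w_i$ are independent standard Gaussian vectors. Stacking rows gives $Z=XB^\star+E$. Put
\[
\sigma_x^2=\sigma_1^2+\sigma_2^2>0,\qquad \tau^2=g\sigma_1^2+\sigma_2^2 .
\]
The learner sees the responses of each group in an unknown order. Neither estimator depends on that order, so we keep the true indexing.

The first estimator $\hat B_1$ is least squares on the $m$ pairs $\big(\sum_{i\in\Ncal_j}x_i,\sum_{i\in\Ncal_j}z_i\big)$. We say that a matrix $A\in\R^{d\times l}$ \emph{assigns} to $z_i$ the feature $x_a$ of the same group that minimizes $\|z_i-A^\top x_a\|$, with ties going to the smallest index. Let row $i$ of $X'$ be the feature that $\hat B_1$ assigns to $z_i$. The second estimator is $\hat B_2=(X')^+Z$. The errors are $\Rcal_k=\|\hat B_k-B^\star\|$ for $k=1,2$.

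\paragraph{Deficiency of counting mismatches.}
The argument in~\cite{SYSD} bounds the fraction of incorrect assignments by $O(\sigma_e/\sigma_x+\Rcal_1)$. Such a bound cannot hold throughout the model. Fix $\sigma_1,\sigma_e>0$ and let $\sigma_2\downarrow0$. In the limit, the assignment maximizes $\ip{b}{u_a}$ over the group, for a nonzero vector $b$ independent of the $u_a$. It is therefore incorrect with probability $1-1/g$, however small $\sigma_e$ is. These mistakes are harmless, because the features in a group nearly coincide. This suggests working with residuals.

\paragraph{Standard tools.}
\begin{itemize}
\item[(F1)] \cite[Theorem~II.13]{DS} Let $\Gamma$ be an $N\times k$ standard Gaussian matrix and $t\ge0$. Each of the bounds $\|\Gamma\|\le\sqrt N+\sqrt k+t$ and (for $N\ge k$) $\smin(\Gamma)\ge\sqrt N-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$.
\item[(F2)] \cite{Pre} The standard Gaussian measure $\gamma$ is log-concave. In particular, $\gamma(K+y)\gamma(K-y)\le\gamma(K)^2$ for every convex set $K$ and vector $y$.
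\item[(F3)] \cite[Theorem~12.5 and Chapter~13]{DGL} Take $m>d$ i.i.d.\ points in $\R^d$. Except with probability $8(em/d)^{4d}e^{-m\epsilon^2/32}$, every union of two closed halfspaces has empirical frequency within $\epsilon$ of its probability. This is the Vapnik--Chervonenkis inequality, since such unions cut out at most $(em/(d+1))^{2(d+1)}$ subsets of $m$ points.
\end{itemize}

\section{Analysis}\label{sec:analysis}

We state the theorem, compare it with the original, and then present the two facts behind it. The proofs are completed in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c_1>0$, and a constant $c_0$ depending only on $l$, with the following property. If $p\ge1$ and $n\ge c_0pgd$, then with probability at least $1-e^{-c_1n/(pg)}$ both estimators are well defined and
\begin{equation}\label{eq:main}
\Rcal_1\le\frac{\sigma_e}{\sqrt{p(g\sigma_1^2+\sigma_2^2)}},\qquad
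\Rcal_2\le C\sqrt l\,\frac{\sigma_e}{\sigma_x}.
\end{equation}
\end{theorem}

Theorem~1 of~\cite{SYSD} assumes $n\ge c_0pgd\log^2d$ and treats $l$ as a constant. It asserts the first bound up to a constant factor, together with
\begin{equation}\label{eq:old}
\Rcal_2\le O\!\left(\frac{\sigma_e}{\sqrt{pg}\,\sigma_x}\right)
+O\!\left(\sqrt{\frac{\sigma_e^2}{\sigma_x^2}+\Rcal_1^2}\,\sqrt{\frac{\sigma_e^2}{\sigma_x^2}+1}\right).
\end{equation}
The product of square roots is at least $\sigma_e/\sigma_x$, so \eqref{eq:main} implies \eqref{eq:old}. For large noise, \eqref{eq:main} is linear in $\sigma_e/\sigma_x$ where \eqref{eq:old} is quadratic.

The first fact is deterministic. The true feature $x_i$ is a candidate for $z_i$, so each row of $Z-X'\hat B_1$ is at most as long as the same row of $Z-X\hat B_1$. If $X'$ has full column rank, this gives
\begin{equation}\label{eq:basic}
\|\hat B_2-\hat B_1\|=\big\|(X')^+(Z-X'\hat B_1)\big\|\le\frac{\|Z-X\hat B_1\|_F}{\smin(X')}.
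\end{equation}
The numerator on the right does not involve the assignment. The second fact controls the denominator.

\begin{lemma}\label{lem:ball}
Let $\sigma_x=1$ and $\sigma_2,\sigma_e>0$. Fix a unit vector $v\in\R^d$ and a matrix $A\ne0$ with $\|A-B^\star\|\le\sigma_e$. The feature $y$ that $A$ assigns to any given response satisfies
\[
\PP\big(|\ip yv|\ge\tfrac12\big)\ge\theta:=10^{-3}.
\]
\end{lemma}

To prove the lemma, we translate the winning feature by $\pm v$ and move the response along with it. By log-concavity, one of the two directions does not lower its chance of winning. The individual deviations of its $g-2$ other competitors are left untouched, which is why $\theta$ does not depend on $g$.

\section{Extensions}\label{sec:ext}

Comparison with the true samples also applies to the label embedding estimator of~\cite{SYSD}. Theorem~\ref{thm:main} does not depend on this section.

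\paragraph{The embedding model.}
Each label $k$ has a unit vector $\mu_k$, and each sample $x_i$ is a unit vector carrying one label. Let $f$ be the largest distance from a sample to the vector of its label. (This equals $f(1)$ in~\cite{SYSD}, whose definition allows singletons.) Let $\Mcal_k$ index the groups containing a sample of label $k$. Over pairs of distinct labels, let $\delta>0$ be the minimum of $\|\mu_k-\mu_{k'}\|$ and $q$ the maximum of $|\Mcal_k\cap\Mcal_{k'}|/\min(|\Mcal_k|,|\Mcal_{k'}|)$. The estimator $\hat\mu_k$ maximizes $\sum_{j\in\Mcal_k}\max_{i\in\Ncal_j}\ip{x_i}{\mu}$ over unit vectors $\mu$. For $q>0$ and $2f/\delta<1-q$, the second theorem of~\cite{SYSD} asserts
\begin{equation}\label{eq:emb}
\ip{\mu_k}{\hat\mu_k}\ge1-rf-(\sqrt2r+2)f^2,\qquad r=(1-q-2f/\delta)^{-1}-1 .
\end{equation}

\begin{proposition}\label{prop:emb}
Suppose $2f/\delta<1-q$. If also $f<\delta/4$, then $\ip{\mu_k}{\hat\mu_k}\ge1-2f^2$. Without this additional hypothesis, \eqref{eq:emb} can fail.
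\end{proposition}

Thus, once the noise is below a quarter of the separation, both terms involving $r$ can be dropped.

\section{Conclusions \& Discussion}

The guarantee for label assignment does not require the assignments to be correct. It is enough that they do not increase residuals and that they leave the design nondegenerate. We have not optimized the constants or their dependence on $l$. Like \eqref{eq:old}, our bound on $\Rcal_2$ does not vanish as $n$ grows, and finding the exact limiting bias of the refit is a natural next question.

\appendix

\section{Clarifications}\label{app:clar}

\paragraph{Conventions.}
The parameter $p$ is not defined in~\cite{SYSD}. We read it as a free oversampling factor $p\ge1$. Their sample size condition is empty for $d=1$, and for $d\ge2$ it implies ours after adjusting $c_0$.

\paragraph{On the failure probability and the role of $l$.}
Assume the hypotheses of Theorem~\ref{thm:main} and $\sigma_e>0$. In the notation of Step~1 below, $GV=UU^\top H$, so
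\[
\Rcal_1\ge\frac{\sigma_e}{\tau}\cdot\frac{\|U^\top H\|}{\|G\|},
\]
where $U^\top H$ is a $d\times l$ standard Gaussian matrix independent of $G$. The right side diverges as $l\to\infty$, so some dependence of the constants on $l$ is unavoidable.

Next, take $L\ge1$ and $s=2L\sqrt{m/p}\ge16$. A single entry of $U^\top H$ exceeds $s$ in absolute value with probability at least $2e^{-s^2}$, and $\|G\|\le2\sqrt m$ with probability at least $1/2$. Hence
\[
\PP\Big(\Rcal_1>\frac{L\sigma_e}{\tau\sqrt p}\Big)\ge e^{-4L^2n/(pg)} .
\]
The exponent in Theorem~\ref{thm:main} therefore has the best possible order. In particular, the bound on $\Rcal_1$ with constant $L$ can hold with probability $1-n^{-\kappa}$ only if $n/(pg)\ge\kappa\log n/(4L^2)$. This condition is tacit in~\cite{SYSD}. Whenever it holds, Theorem~\ref{thm:main} gives both bounds with probability at least $1-n^{-c_1\kappa/(4L^2)}$.

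\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing all data by $\sigma_x$ changes neither estimator. So assume $\sigma_x=1$, which gives $\tau\ge1$.

\medskip\noindent\emph{Step 1: the first estimator and its residual.}
The group sums of $X$ and $E$ are $\sqrt g\,\tau G$ and $\sqrt g\,\sigma_eH$, for independent standard Gaussian matrices $G\in\R^{m\times d}$ and $H\in\R^{m\times l}$. Thus
\[
\hat B_1=B^\star+\frac{\sigma_e}{\tau}V,\qquad V=G^+H .
\]
Let $U$ be obtained by orthonormalizing the columns of $G$. Then $U^\top H$ is a $d\times l$ standard Gaussian matrix, and $\|V\|\le\|U^\top H\|/\smin(G)$. Take $c_0\ge64l$ and $t=\frac14\sqrt{m/p}$, so that $\sqrt d,\sqrt l\le t/2$. Apply (F1) to $G$, to $U^\top H$, and to the matrices with rows $\bar u_j$, $u_i$ and $w_i$. On an event $\Ecal$ of probability at least $1-6e^{-m/(32p)}$,
\begin{gather*}
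\tfrac12\sqrt m\le\smin(G)\le\|G\|\le2\sqrt m,\qquad \|U^\top H\|\le\tfrac12\sqrt{m/p},\\
\|X\|\le2(\sigma_1+\sigma_2)\sqrt n\le3\sqrt n,\qquad \|E\|\le2\sigma_e\sqrt n .
\end{gather*}
On $\Ecal$ we get $\|V\|\le1/\sqrt p$, which is the bound on $\Rcal_1$. In particular $\Rcal_1\le\sigma_e$, and
\begin{equation}\label{eq:res}
\|Z-X\hat B_1\|_F\le\sqrt l\,\big(\|E\|+\|X\|\Rcal_1\big)\le5\sigma_e\sqrt{nl}.
\end{equation}
If $g=1$, $\sigma_2=0$ or $\sigma_e=0$, then almost surely $X'=X$ and $\hat B_2=\hat B_1$, and we are done. Assume from now on that $g\ge2$ and $\sigma_2,\sigma_e>0$.

\medskip\noindent\emph{Step 2: the assigned features.}
For $s\in\{1,\dots,g\}$, let \emph{slot $s$} consist of the $s$-th response of every group. Call it \emph{$A$-bad} if, for some unit $v$, fewer than $\theta m/2$ of the $m$ features $y$ that $A$ assigns to it satisfy $|\ip yv|\ge\frac12$. For fixed $A$ these features are i.i.d. So for $A$ as in Lemma~\ref{lem:ball}, (F3) gives
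\[
\PP(\text{slot $s$ is $A$-bad})\le\eta:=8(em/d)^{4d}e^{-\theta^2m/128}.
\]
To pass to $\hat B_1$, condition on $X$ and on the noise in slot $s$. This determines, for every $A$, whether the slot is $A$-bad. The noise in the other slots leaves the columns of $V$ independent and Gaussian, with covariance $(1-1/g)(G^\top G)^{-1}$. When $\|G\|\le2\sqrt m$ this covariance is at least $I_d/(8m)$, so the conditional density of $V$ is at most $(4m/\pi)^{dl/2}$. The set $\{W\in\R^{d\times l}:\|W\|\le1\}$ lies in a product of $l$ unit balls, so its volume is at most $(2\pi e/d)^{dl/2}$. By Fubini's theorem, ignoring the one point where $B^\star+\sigma_eW/\tau=0$,
\begin{align*}
\PP(\Ecal,\ \text{slot $s$ is $\hat B_1$-bad})
&\le\Big(\frac{4m}{\pi}\Big)^{dl/2}\int_{\|W\|\le1}\PP\big(\text{slot $s$ is $(B^\star+\sigma_eW/\tau)$-bad}\big)\,dW\\
&\le(8em/d)^{dl/2}\,\eta\;\le\;e^{-cm}.
\end{align*}
Here $c=\theta^2/256$, and the last step holds because $m/d\ge c_0$ with $c_0$ large in terms of $l$.

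\medskip\noindent\emph{Step 3: conclusion.}
By Markov's inequality, the probability that $\Ecal$ holds and more than $g/2$ slots are $\hat B_1$-bad is at most $2e^{-cm}$. On the rest of $\Ecal$, every unit $v$ satisfies
\[
\|X'v\|^2\ge\frac g2\cdot\frac{\theta m}2\cdot\frac14=\frac{\theta n}{16}.
\]
Now \eqref{eq:basic} and \eqref{eq:res} give $\Rcal_2\le(1+20\sqrt{l/\theta})\,\sigma_e$. The total failure probability is at most $6e^{-m/(32p)}+2e^{-cm}$, which is at most $e^{-cm/(2p)}$ for large $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Write the group as $x_a=\sigma_1\bar u+\sigma_2u_a$ for $1\le a\le g$. Ties have probability zero, since $A\ne0$ and $\sigma_2>0$. By symmetry we may take the response to be $z=B^{\star\top}x_1+\sigma_ew$. Let $J$ be the assigned index and $r_a=z-A^\top x_a$. Put
\[
b=(A-B^\star)^\top v/\sigma_e,\qquad \xi=\sigma_2\ip{u_1}{v}+\ip wb .
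\]
Then $\|b\|\le1$, and $\xi$ is centered with variance at most $2$.

Fix $a\ge2$, and let $\varphi$ be the standard Gaussian density of $\omega=(\bar u,u_1,u_a,w)$. Given $\omega$, the other $g-2$ samples are independent, so
\[
F(\omega):=\PP(J=a\mid\omega)=\mathbf 1\{\|r_a\|<\|r_1\|\}\,\big(1-\gamma(K)\big)^{g-2},
\]
where $K=\{u:\|z-A^\top(\sigma_1\bar u+\sigma_2u)\|<\|r_a\|\}$ is convex.

Let $h=(\sigma_1v,\sigma_2v,\sigma_2v,b)$. Since $\sigma_1^2+\sigma_2^2=1$, replacing $\omega$ by $\omega\pm h$ moves $x_1$ and $x_a$ by $\pm v$ and moves $z$ by $\pm A^\top v$. Hence $r_1$ and $r_a$ do not change, and $K$ becomes $K\pm\sigma_2v$. By (F2), one of these two translates has measure at most $\gamma(K)$. Therefore
\[
F(\omega)\le F(\omega+h)+F(\omega-h).
\]
Also $\|h\|^2\le3$ and $\ip\omega h=\ip{x_a}v+\xi$. So on the set $S=\{\omega:|\ip{x_a}v|<\frac12,\ |\xi|\le3\}$, for both signs,
\[
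\varphi(\omega)=e^{\pm\ip\omega h+\|h\|^2/2}\,\varphi(\omega\pm h)\le e^5\varphi(\omega\pm h).
\]
Both $S+h$ and $S-h$ lie in $\{|\ip{x_a}v|\ge\frac12\}$. Integrating $F\varphi$ over $S$ thus gives
\[
\PP\big(J=a,\ |\ip{x_a}v|<\tfrac12,\ |\xi|\le3\big)\le2e^5\,\PP\big(J=a,\ |\ip{x_a}v|\ge\tfrac12\big).
\]
Sum over $a\ge2$ and write $\beta=\PP(|\ip{x_J}v|\ge\frac12)$. Since $\ip{x_1}v$ is standard Gaussian, and by Chebyshev's inequality for $\xi$,
\[
1-\beta\le\PP\big(|\ip{x_1}v|<\tfrac12\big)+\PP(|\xi|>3)+2e^5\beta\le\tfrac25+\tfrac29+297\beta .
\]
Hence $\beta\ge10^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emb}]
The estimator minimizes the mean, over $j\in\Mcal_k$, of the squared distance to the nearest sample of $\Ncal_j$. The competitor $\mu_k$ achieves at most $f^2$. Let $\nu_j$ be the label vector of a sample of $\Ncal_j$ nearest to $\hat\mu_k$. By the Cauchy--Schwarz and triangle inequalities, the mean of $\|\hat\mu_k-\nu_j\|$ is at most $2f$. So some label $k'$ has $t:=\|\hat\mu_k-\mu_{k'}\|\le2f<\delta/2$.

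If $k'\ne k$, at most a fraction $q$ of the $\nu_j$ equal $\mu_{k'}$. The others are at distance at least $\delta-t>t$ from $\hat\mu_k$. Then
\[
2f\ge qt+(1-q)(\delta-t)\ge\min\{(1-q)\delta,\ \delta/2\},
\]
contrary to the hypotheses. Thus $\|\hat\mu_k-\mu_k\|\le2f$, which is the first claim.

For the second, work in $\R^3$ with $P_j(\alpha)=(\cos\alpha,\ \sin\alpha\cos\frac{2\pi j}3,\ \sin\alpha\sin\frac{2\pi j}3)$ for $j=1,2,3$. For small $\epsilon>0$, put $\mu_0=(-1,0,0)$ and $\mu_j=P_j(9\epsilon)$. Group $j$ contains $-P_j(5\epsilon)$ with label $0$ and $P_j(4\epsilon)$ with label $j$. For each $j$, add two groups containing only noiseless samples of label $j$. Then $q=1/3$, $f=2\sin(5\epsilon/2)$ and $\delta=\sqrt3\sin9\epsilon$. As $\epsilon\to0$,
\[
1-q-2f/\delta\to\tfrac23-\tfrac{10}{9\sqrt3}>0,
\]
so the right side of \eqref{eq:emb} tends to $1$.

However, $\hat\mu_0$ is the direction of the longest sum of one sample from each of the first three groups. The samples of label $0$ give length $3\cos5\epsilon$, mixed choices give $1+O(\epsilon)$, and the other three samples give $3\cos4\epsilon$. The last is the longest, so $\hat\mu_0=-\mu_0$ and the left side of \eqref{eq:emb} is $-1$.
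\end{proof}

\end{document}
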